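# How Many Parts Does a Hierarchical Value Decomposition Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A value decomposition writes the Q-function of a hierarchical program as a sum of tables, each with its own state abstraction. Andre and Russell use three parts to obtain hierarchical optimality, and leave open what is lost with two. We determine the worst-case trade-off between the number of parts and their size. Any $k$ tables of $n$ entries can be merged into $j$ tables of $n^{\lceil k/j\rceil}$ entries. For fixed $k$ and $j$, we give a program with one binary choice for which this is optimal up to a constant factor, whatever abstractions are used. Thus two parts can need quadratically more entries than three, and three quadratically more than four.

When the abstractions are fixed before the rewards are known, the bound also applies to near-optimal decisions. In one example with random rewards, three tables of $2n$ entries are hierarchically optimal, while two tables of $o(n^2)$ entries do asymptotically no better on average than recursive optimality. The same thresholds hold for the number of episodes needed by tabular learners with local updates.

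## 1 Introduction

A courier choosing between two roads may weigh the traffic, the parking at the far end, and the drive to the next job. Each is easy to remember separately, but a courier who remembers only combinations of them has far more to learn. *Value decomposition* gives a reinforcement learning agent the same economy. The value of an action is split into parts, and a separate *state abstraction* for each part discards whatever does not affect it.

Dietterich's MAXQ method [3] uses two parts: the reward for the current action and the reward for completing the current subroutine. It yields *recursive optimality*, in which each subroutine is optimized without regard to its caller. Andre and Russell [1] add a third part for the reward after the subroutine returns. For programmable hierarchical abstract machines (PHAMs), they show that abstraction can then preserve *hierarchical optimality*, or optimality among all completions of the program. Marthi, Russell and Andre [8] observe that the third part can itself be large, and expand it along the call stack. These results give sufficient conditions for compactness. They do not exclude an equally compact representation with fewer parts and better abstractions.

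Such a representation need not resemble the usual ones. An abstraction could hash several features together, and the errors of one table could cancel those of another. Counting distinct values shows only that $j$ tables replacing $k$ tables of size $n$ may need size $n^{k/j}$. The question is one about additive bases [4]. Bukh, van Hintum and Keevash [2] and Xu [14] study related bases for sums of linearly independent vectors, with the same number of summands on both sides. It is also a question about static data structures, where the standard tool is *cell sampling* [11, 13]. The bounds of [6, 7, 13] exploit large sets of queries with independent answers. In a sum of tables the four corners of a rectangle are already dependent, so the bounds for highly independent functions do not apply.

Andre and Russell suggest that Dietterich's conflict between abstraction and hierarchical optimality may be real when only two parts are allowed. We prove a sharp quantitative form of this suggestion, and show that the difficulty recurs for three parts and for every larger fixed number. Section 2 describes the example. Section 3 gives a packing theorem and the resulting bound for exact values. Section 4 finds the best return attainable with tables of a given size, and Section 5 does the same for a given number of episodes. Section 6 works out the cases closest to [1]. Complete proofs are in the appendix.

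## 2 Background

A PHAM is a Lisp program with three additional operations. `pham-action` acts in a Markov decision process, `call-subpham` calls a subroutine, and `choice` leaves a decision to the learner. Let $Q^*(\omega,u)$ be the optimal discounted return from making choice $u$ in the joint program and environment state $\omega$. The decomposition of [1] is $Q^*=Q_r+Q_c+Q_e$. Its terms collect the rewards during $u$, during the rest of the subroutine, and after the subroutine.

We allow a much larger class of representations.

**Definition 1 (Decomposition)** A *$j$-part decomposition* with sizes $s_1,\dots,s_j$ is a function
$$\hat Q(\omega,u)=\sum_{b=1}^j T_b(\chi_b(\omega,u)),$$
where the abstraction $\chi_b$ is any map with at most $s_b$ values and $T_b$ is any real table. It is *exact* if $\hat Q=Q^*$.

Let $X$ be the set of joint assignments to finitely many features, each with a finite domain. A *scope system* gives each of $K$ *components* $t=1,\dots,K$ a nonempty set $E_t$ of features. For a set $A$ of components, put $E_A=\bigcup_{t\in A}E_t$. Write $x_A$ for the restriction of $x\in X$ to $E_A$, and $\|A\|$ for the number of assignments to $E_A$, so that $\|\emptyset\|=1$. For a single component we write $x_t$ and $\|t\|$.

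**Definition 2 (Regularity)** A scope system is *regular* if

- (a) the components that use any given feature are consecutive, and
- (b) components that share a feature have the same size $\|t\|$.

Condition (a) describes features that enter at one level of a call stack and, once dropped, are not used again. Condition (b) is a restriction needed by our proof. Disjoint scopes of any sizes are regular. So are sliding windows of a fixed length over features with equal domains. Every subsystem of a regular system is regular.

```lisp
(defun root () (call-subpham job k))

(defun job (l)
  (if (= l 2)
      (choice route (pham-action 'plus) (pham-action 'minus))
      (call-subpham job (- l 1)))
  (pham-action 'finish))
```

*Figure 1: The courier program. The innermost call chooses a route. Each call then performs one action and returns, so an episode has $k$ steps.*

Our example is the **courier problem** of Figure 1. Fix a discount $\beta\in(0,1)$ and a regular system of $k\ge2$ components, called *levels*. Each route $u\in\{+1,-1\}$ has its own copy of the features and levels. Together the copies form a regular system of $K=2k$ components $(u,\ell)$.

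An episode begins with a uniformly random assignment $x$ to all features. The environment records $x$, the chosen route $u$, and the time. Step $\ell$ pays $\beta^{1-\ell}f_{u,\ell}(x_{u,\ell})$, where the $f_{u,\ell}$ are reward tables. Nothing is paid after step $k$. At the only choice point,
$$Q^*(x,u)=\underbrace{f_{u,1}(x_{u,1})}_{Q_r}+\underbrace{f_{u,2}(x_{u,2})}_{Q_c}+\underbrace{\sum_{\ell=3}^k f_{u,\ell}(x_{u,\ell})}_{Q_e}.\tag{1}$$

In the **basic** courier problem, each component has one feature of its own, with $n$ values. Equation (1) is then an exact $k$-part decomposition with $2n$ entries per table.

## 3 Value Function Decomposition and Packing

The obvious way to use fewer parts is to add tables together and index each sum by the tuple of old indices. For any program, this turns $k$ tables of size $n$ into $j$ tables of size at most $n^{\lceil k/j\rceil}$. The next definition describes such merging for a scope system.

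**Definition 3 (Fitting)** A set $A$ of components *fits* in capacities $(c_1,\dots,c_q)$ if it can be partitioned into possibly empty sets $A_1,\dots,A_q$ with $\|A_b\|\le c_b$ for all $b$.

Our lower bounds use one property of the abstractions. Given maps $\chi_1,\dots,\chi_q$, call a pair $(b,\chi_b(x))$ a *cell*. A set $R$ of states touches $\operatorname{cells}(R)=\sum_b|\chi_b(R)|$ cells. Call $R$ *$t$-distinct* if the assignments $x_t$, for $x\in R$, are all different. Such states have independently adjustable rewards, so they should need many cells.

**Definition 4 (Expansion)** The maps are *$\gamma$-expanding* on $W\subseteq X$ if $\operatorname{cells}(R)\ge\gamma|R|$ for every component $t$ and every $t$-distinct $R\subseteq W$.

Expansion concerns one component at a time. Nevertheless, it forces the tables to be large enough to hold all the components without splitting any of them.

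**Theorem 1 (Packing)** *For all $K,q$ and $\alpha,\gamma\in(0,1]$ there is a constant $C$ with the following property. Take a regular system of $K$ components, a set $W\subseteq X$ with $|W|\ge\alpha|X|$, and maps $\chi_1,\dots,\chi_q$ that are $\gamma$-expanding on $W$. If $\chi_b$ takes at most $s_b$ values on $W$, then the $K$ components fit in $(Cs_1,\dots,Cs_q)$.*

In the first application, the abstractions may be chosen with full knowledge of the rewards.

**Theorem 2 (Exact values)** *For all $k\ge2$ and $j\ge1$ there is a constant $C$ with the following property. Take any regular system of $k$ levels, with feature space $X_0$. Its courier problem has positive integer reward tables, with entries at most $9k^2|X_0|^{2j+2}$, for which:*

1. *If an exact decomposition has sizes $s_1,\dots,s_j$, then the levels fit in $(Cs_1,\dots,Cs_j)$.*
2. *If the levels fit in $(s_1,\dots,s_j)$, then an exact decomposition with sizes $2s_1,\dots,2s_j$ exists.*

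In any partition, some table receives at least $\lceil k/j\rceil$ levels. For the basic problem with these rewards, the best exact $j$-part decomposition therefore has size
$$\Theta_{k,j}\big(n^{\lceil k/j\rceil}\big).$$
For sliding windows of $d$ features with $n$ values each, it has size $\Theta_{k,j}(n^{\lceil k/j\rceil+d-1})$.

Theorem 1 also gives a statement about sumsets.

**Corollary 1** *Let $A_1,\dots,A_k$ be disjoint, nonempty, finite sets of vectors whose union is linearly independent. Suppose $A_1+\dots+A_k\subseteq B_1+\dots+B_j$. Then there is a partition $P_1,\dots,P_j$ of $\{1,\dots,k\}$, with empty parts allowed, such that $\prod_{t\in P_b}|A_t|\le C_{k,j}|B_b|$ for every $b$.*

## 4 State Abstraction and Decisions

An agent does not need exact values. It needs only to choose well in most states, and it might combine its tables by some operation other than addition. We now allow both relaxations.

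Here the abstractions must be fixed before the rewards are known, as they are when a programmer supplies them. Some such restriction is necessary, since an abstraction that knows the rewards could simply name the best action.

**Definition 5 (Look-up rule)** A *$q$-look-up rule* with sizes $s_1,\dots,s_q$ chooses a route $U(x)$ by reading one cell from each of $q$ tables, where table $b$ has at most $s_b$ cells. It is of one of two kinds.

- *Additive.* Cells hold real numbers, and $U(x)=\phi_x\big(\sum_bT_b(\chi_b(x))\big)$, where each $\phi_x:\mathbb R\to\{-1,+1\}$ is nondecreasing.
- *Adaptive.* Cells hold $w$ bits and the tables are read in order. Each address is any function of $x$ and the contents already read. The route is any function of $x$ and all the contents read.

The contents may depend arbitrarily on the reward tables. Nothing else in the rule may depend on them.

Acting greedily on a $j$-part decomposition is an additive rule with $q=2j$, since each table is read once for each route. Adaptive rules cover nonlinear combinations, and also schemes in which a value read at one level selects an entry at another. For additive rules we set $w=1$ in the constants below.

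Draw all entries of the reward tables independently and uniformly from $\{-1,+1\}$. The *average return* of a rule is its expected return over these rewards and the start state. Put $Y_{u,\ell}(x)=u\,f_{u,\ell}(x_{u,\ell})$. At each $x$, these are $K$ independent uniform signs, and their sum is
$$D(x)=Q^*(x,+1)-Q^*(x,-1).$$
Both Q-values have mean zero, so
$$\text{average return}=\tfrac12\,\mathbb E[U(x)D(x)].\tag{2}$$

An agent that follows the sign of the sum of $m$ fixed terms of $D$ earns
$$\mu_m=\tfrac12\,\mathbb E|Y_1+\dots+Y_m|.$$
This is nondecreasing in $m$, and $\mu_{2i}=i\binom{2i}{i}4^{-i}$ is strictly increasing in $i$. Hierarchical optimality earns $\mu_{2k}$. Recursive optimality, with zero pseudo-rewards, uses only levels 1 and 2 of each route and earns $\mu_4=3/4$.

**Theorem 3 (Decisions)** *For all $k,q,w$ and $\varepsilon>0$ there is a constant $C$ with the following property. Consider any courier problem with $k$ regular levels and random sign rewards.*

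1. *If at most $m$ of the $2k$ components fit in $(Cs_1,\dots,Cs_q)$, then every $q$-look-up rule with sizes $s_1,\dots,s_q$ has average return at most $\mu_m+\varepsilon$.*
2. *If some $m$ components fit in $(s_1,\dots,s_q)$, then an additive rule with these sizes has average return $\mu_m$.*

Up to $\varepsilon$ in return and a constant factor in size, the best rule therefore stores some components exactly and ignores the others.

**Corollary 2** *For all $k\ge2$, $j\ge1$ and $\varepsilon>0$ there is $c>0$ such that the following holds in the basic problem with random sign rewards, for every integer $r\ge0$. A $j$-part decomposition with reward-independent abstractions and at most $cn^{r+1}$ entries per table has a greedy policy with average return at most*
$$\mu_{2\min(k,\,jr)}+\varepsilon.$$
*The return $\mu_{2\min(k,jr)}$ is attained with $2n^r$ entries per table.*

Take $r=\lceil k/j\rceil-1$ and $\varepsilon<\mu_{2k}-\mu_{2k-2}$. It follows that abstractions able to represent an optimal greedy policy for every choice of sign rewards need $\Omega_{k,j}(n^{\lceil k/j\rceil})$ entries.

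## 5 Consequences for Learning

Call a learner *local* if it keeps a $j$-part decomposition and meets two conditions. Its abstractions and initial entries are independent of the rewards. It changes only entries addressed by state-action pairs reachable from start states it has already seen. Its tables may be of any size, and it may write any values into those entries. Tabular updates such as those of [1, 3] are local, with or without experience replay.

**Theorem 4 (Episodes)** *For all $k\ge2$, $j\ge1$ and $\varepsilon>0$ there is $c>0$ such that the following holds in the basic problem with random sign rewards, for every integer $r\ge0$.*

1. *After $\tau$ episodes, where $1\le\tau\le cn^{r+1}$, the greedy policy of any local $j$-part learner has expected average return at most $\mu_{2\min(k,jr)}+\varepsilon$.*
2. *Some local $j$-part learner reaches $\mu_{2\min(k,jr)}-\varepsilon$ after $O_{k,j,\varepsilon}(n^r)$ episodes.*

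## 6 Examples

Table 1 evaluates these bounds for small $k$ and $j$.

| Levels $k$ | Parts $j$ | $s\ll n$ | $n\ll s\ll n^2$ | $n^2\ll s\ll n^3$ | Hierarchical optimum |
|---|---|---|---|---|---|
| 3 | 1 | 0 | 1/2 | 3/4 | 15/16 |
| 3 | 2 | 0 | **3/4** | 15/16 | 15/16 |
| 3 | 3 | 0 | **15/16** | 15/16 | 15/16 |
| 4 | 3 | 0 | **15/16** | 35/32 | 35/32 |
| 4 | 4 | 0 | **35/32** | 35/32 | 35/32 |

*Table 1: Best average return in the basic problem as $n\to\infty$, with reward-independent abstractions. Here $s$ is either the table size or the number of episodes given to a local learner. Recursive optimality earns $3/4$.*

For $k=3$, the tables $Q_r$, $Q_c$ and $Q_e$ have $2n$ entries each and are hierarchically optimal. Two tables with $o(n^2)$ entries recover no fixed fraction of the gap between recursive and hierarchical optimality. Asymptotically, they can do no better than to discard $Q_e$.

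One more enclosing call puts three parts in the same position. For $k=4$, four tables of linear size are optimal, but three tables need quadratic size to come arbitrarily close. In general the best three-part representation has size $\Theta_k(n^{\lceil k/3\rceil})$, however the rewards are divided among its parts.

The small three-part representation for $k=3$ is exact, but it does not meet the sufficient conditions of [1]. Their Definition 3 asks one abstraction to determine the optimal choice, which here depends on all six features. A separation for decisions has to lie outside that condition, because under it a single table already stores the optimal policy.

## 7 Conclusions and Future Work

In the worst case, and for fixed numbers of parts, merging whole tables is within a constant factor of the best way to shorten a decomposition. The third part introduced in [1] can save a quadratic factor over two parts, and this is the most it can save. No fixed number of parts keeps the tables linear at every program depth.

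Three limitations remain. Our constants grow quickly with the numbers of levels and look-ups, and with the word length of adaptive rules. The episode bound covers local learners only, and not learners that fit a separate model and then fill in unvisited entries. Finally, the packing theorem assumes regular scopes. We do not know whether merging is essentially optimal for rewards with arbitrary overlaps.

## Appendix: Proofs

### A.1 Two lemmas

The first lemma combines cell sampling [11, 13] with a standard second-moment argument, a simple case of the relation between thresholds and spread measures [5]. The second is the next-fit rule of bin packing, adapted to overlapping scopes. The proof of Theorem 1 works because the first lemma saves a factor $N$ for each additional table merged, and the second loses at most that factor when the tables are separated again.

For a set $I$ of indices, write $\psi_I=(\psi_b)_{b\in I}$.

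**Lemma 1 (Merging)** *Let $W$ be finite and nonempty, and let $\alpha,\gamma\in(0,1]$. Let $\xi$ map $W$ to a set of $N$ labels, with at most $|W|/(\alpha N)$ states per label. For $b=1,\dots,q$, let $\psi_b$ take at most $s_b$ values on $W$. Suppose $\sum_b|\psi_b(R)|\ge\gamma|R|$ whenever $\xi$ is injective on $R\subseteq W$. Put $\delta=\alpha\gamma/(4q)$.*

*Then there are a nonempty $I\subseteq\{1,\dots,q\}$ and a set $W'\subseteq W$ with $|W'|\ge2^{-q-2}|W|$ on which $(\xi,\psi_I)$ takes at most*
$$2^{q+2}\delta^{-q}\,N\prod_{b\in I}\frac{s_b}{N}$$
*values.*

*Proof.* Let $B=\{b:s_b>\delta N\}$. For $b\in B$, mark each cell of table $b$ independently with probability $p_b=\delta N/s_b$. Mark every cell of the other tables. The expected number of marked cells is at most $q\delta N$. Write $p_I=\prod_{b\in I}p_b$ for $I\subseteq B$.

Call a state *covered* if all its cells are marked, and a label covered if one of its states is. Choose one covered state for each covered label. By hypothesis, the number of marked cells is at least $\gamma$ times the number of covered labels. Hence
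$$\sum_i\Pr(\text{label }i\text{ is covered})\le q\delta N/\gamma=\alpha N/4.$$
At most $\alpha N/2$ labels are covered with probability at least $1/2$. These labels account for at most half of $W$.

Fix any other label that occurs in $W$, and let $\lambda$ be uniform on its states. Put $\theta=2^{-q-2}$. For nonempty $I\subseteq B$, call such a state $x$ *$I$-heavy* if
$$\lambda\{y:\psi_I(y)=\psi_I(x)\}>\theta p_I.$$
Let $L$ consist of the states with this label that are not $I$-heavy for any $I$. Define
$$Z=\frac1{p_B}\sum_{x\in L}\lambda(x)\,\mathbf 1[x\text{ is covered}],$$
so that $\mathbb EZ=\lambda(L)$.

Suppose the tables of $B$ on which $x$ and $y$ agree are exactly those in $I$. Then both states are covered with probability $p_B^2/p_I$. In particular, the two events are independent when $I=\emptyset$. Therefore
$$\operatorname{Var}Z\le\sum_{\emptyset\ne I\subseteq B}\ \sum_{x\in L}\lambda(x)\frac{\lambda\{y:\psi_I(y)=\psi_I(x)\}}{p_I}\le2^q\theta\lambda(L)=\frac{\lambda(L)}4.$$
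If $\lambda(L)\ge1/2$, Chebyshev's inequality gives $\Pr(Z=0)\le1/2$. The label would then be covered with probability at least $1/2$, contrary to its choice. So more than half of its states are heavy for some $I$.

At least $|W|/4$ states are thus heavy. For some $I$, the set $W'$ of $I$-heavy states has at least $2^{-q-2}|W|$ members. Within one label, $\psi_I$ takes at most $1/(\theta p_I)$ values on $W'$. Hence $(\xi,\psi_I)$ takes at most $N/(\theta p_I)$ values on $W'$, which is within the stated bound. ∎

**Lemma 2 (Splitting)** *Assume condition (a) of Definition 2. Let $A$ be a set of components, each of size at most $N$, and let $c_1,\dots,c_h\ge1$. If $\|A\|\le N\prod_{b=1}^h(c_b/N)$, then $A$ fits in $(c_1,\dots,c_h)$.*

*Proof.* Use induction on $h$. The case $h=1$ is immediate. Otherwise, let $A_1$ be the longest initial segment of $A$ with $\|A_1\|\le c_1$. If $A_1=A$, leave the other parts empty.

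If not, put $A'=A\setminus A_1$ and let $t$ be its first component. By (a), the scopes of $A_1\cup\{t\}$ and $A'$ intersect in exactly $E_t$. Thus
$$\|A_1\cup\{t\}\|\cdot\|A'\|=\|A\|\cdot\|t\|.$$
The first factor exceeds $c_1$, so
$$\|A'\|\le\|A\|N/c_1\le N\prod_{b=2}^h(c_b/N).$$
Apply the induction hypothesis to $A'$. ∎

### A.2 Proof of Theorem 1

We use induction on $K$, simultaneously for all $q,\alpha,\gamma$. Constants, including those in $O(\cdot)$, depend only on these four parameters. The case $K=0$ holds because $W$ is nonempty and so every $s_b\ge1$.

Let $N$ be the largest component size, and $H$ the set of components of that size. By (b), $E_H$ is disjoint from the scopes of all other components. For a nonempty group $G$ of tables, define
$$\kappa_G=N\prod_{b\in G}(s_b/N).$$

*Step 1: merge.* We maintain a partition of the tables into groups $G$, disjoint sets $A_G\subseteq H$, and a set $W^*\subseteq W$ whose density in $X$ is at least a positive constant. The invariant is that
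$$\psi_G(x)=(\chi_G(x),\,x_{A_G})$$
takes $O(\kappa_G)$ values on $W^*$. Initially the groups are singletons, every $A_G$ is empty, and $W^*=W$.

Since $\psi_G$ determines $\chi_b$ for each $b\in G$, we have $\sum_b|\chi_b(R)|\le q\sum_G|\psi_G(R)|$. So the maps $\psi_G$ are always $(\gamma/q)$-expanding on $W^*$.

Take each $t\in H$ in turn. Apply Lemma 1 to $W^*$ and the maps $\psi_G$, with label $\xi(x)=x_t$. Each label has at most $|X|/N$ states, so the lemma applies with constant parameters. It returns a nonempty collection $I$ of groups and a set $W'$.

Replace the groups in $I$ by their union $G'$. Put $A_{G'}=\{t\}\cup\bigcup_{G\in I}A_G$, and replace $W^*$ by $W'$. The invariant is preserved because
$$N\prod_{G\in I}(\kappa_G/N)=\kappa_{G'}.$$
After at most $K$ rounds, the sets $A_G$ partition $H$. The density of $W^*$ is still at least some constant $\alpha'>0$.

*Step 2: fix the largest components.* For an assignment $y$ to $E_{A_G}$, let $n_G(y)$ count the values of $\psi_G$ on $\{x\in W^*:x_{A_G}=y\}$. Since $\psi_G$ determines $y$, we have $\sum_yn_G(y)=O(\kappa_G)$.

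Choose a uniformly random assignment $z$ to $E_H$. Then $n_G(z_{A_G})$ has mean $O(\kappa_G/\|A_G\|)$. By Markov's inequality, the probability that some group exceeds $4q/\alpha'$ times its mean is at most $\alpha'/4$.

Let $W_z=\{x\in W^*:x_H=z\}$. Its density among assignments to the remaining features has mean at least $\alpha'$. That density is therefore at least $\alpha'/2$ with probability at least $\alpha'/2$. So we can fix $z$ such that $W_z$ has density at least $\alpha'/2$ and every $\psi_G$ takes $O(\kappa_G/\|A_G\|)$ values on it.

The components outside $H$ form a regular system on the remaining features, and the $\psi_G$ are $(\gamma/q)$-expanding on $W_z$. By induction, these components can be partitioned into sets $B_G$ with $\|B_G\|=O(\kappa_G/\|A_G\|)$.

*Step 3: split.* For some constant $C\ge1$ and every group $G$,
$$\|A_G\cup B_G\|=\|A_G\|\,\|B_G\|\le C\kappa_G\le N\prod_{b\in G}(Cs_b/N).$$
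By Lemma 2, $A_G\cup B_G$ fits in the capacities $(Cs_b)_{b\in G}$. Combining the partitions over all groups proves the theorem. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

For part 2 of Theorem 2, let $A_1,\dots,A_j$ be a fitting partition. Index table $b$ by the route $u$ and that route's features in $E_{A_b}$, and store $\sum_{\ell\in A_b}f_{u,\ell}$. This works for all rewards.

For part 1, consider route $+1$ alone, with the features and rewards of the other route fixed. We regard $Q^*$ and the abstractions as functions on $X_0$. Draw this route's reward entries independently and uniformly from $\{1,\dots,M\}$, where $M=9k^2|X_0|^{2j+2}$.

Call a nonempty $t$-distinct set $R$ *deficient* if some $j$-part decomposition agrees with $Q^*$ on $R$ and has $\operatorname{cells}(R)<|R|/2$. Fix $t$ and $R$, and let $h=|R|$. Up to renaming cells, there are at most $h^{jh}$ choices of abstractions on $R$. For a choice with fewer than $h/2$ cells, the representable vectors form a subspace of $\mathbb R^R$ of dimension $d<h/2$.

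Condition on all reward tables except that of level $t$. The $h$ values of $Q^*$ on $R$ are then independent, and each is uniform on $M$ points. A vector in the subspace is determined by a suitable fixed set of $d$ coordinates. So the value vector lies in the subspace with probability at most $M^{-(h-d)}\le M^{-h/2}$.

There are at most $|X_0|^h$ sets of size $h$, and $h\le|X_0|$. The probability that some deficient set exists is therefore at most
$$k\sum_{h\ge1}\left(\frac{|X_0|^{j+1}}{\sqrt M}\right)^h=\frac{k}{3k-1}<1.$$
Fix rewards with no deficient set. The abstractions of every exact decomposition are then $\frac12$-expanding on $X_0$. Theorem 1 with $\alpha=1$ completes the proof. ∎

For Corollary 1, take $X=A_1\times\dots\times A_k$, with one component per coordinate. For each $x$, choose $\chi_b(x)\in B_b$ with $\sum_b\chi_b(x)=\sum_tx_t$. The sums belonging to a $t$-distinct set $R$ are linearly independent, because each contains its own member of $A_t$. They lie in the span of $\operatorname{cells}(R)$ vectors. So the maps are 1-expanding, and Theorem 1 applies. ∎

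### A.4 Proofs of Theorem 3 and Corollary 2

For part 2 of Theorem 3, take a fitting partition $A_1,\dots,A_q$ of the $m$ components. Store $\sum_{t\in A_b}Y_t$ in table $b$, indexed by $x_{A_b}$, and follow the sign of the total. By (2), the return is $\mu_m$.

For part 1, we may assume $m\le K$. We use two standard facts about a nonempty set $\mathcal Z\subseteq\{0,1\}^h$.

- If its VC dimension is at most $d$, where $1\le d\le h$, then $|\mathcal Z|\le(eh/d)^d$ [12].
- If $e_1,\dots,e_h$ are independent uniform signs, then $\mathbb E\max_{z\in\mathcal Z}\sum_iz_ie_i\le\sqrt{2h\ln|\mathcal Z|}$ [9].

*Step 1: views.* For an additive rule, define the *view* $V(x)$ to be $U(x)$. For an adaptive rule, let it be the sequence of contents read. The set $\mathcal V$ of views has at most $2^{qw}$ members, and the route is a function $U(x,V(x))$.

We claim that for each view $v$ there are reward-independent maps $\chi^v_b$, with at most $s_b$ values, that have the following property:

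(∗) As the contents vary, the vectors $(\mathbf 1[V(x)=v])_{x\in R}$ form a class of VC dimension at most $w\cdot\operatorname{cells}(R)$, where cells are counted using $\chi^v$.

For an adaptive rule, let $\chi_b^v(x)$ be the address used when the earlier contents were $v_1,\dots,v_{b-1}$. Then $V(x)=v$ exactly when cell $\chi^v_b(x)$ holds $v_b$ for every $b$. So there are at most $2^{w\cdot\operatorname{cells}(R)}$ vectors, which gives (∗).

For an additive rule, take $\chi^v=\chi$. Let $L_x(T)=\sum_bT_b(\chi_b(x))$, a linear form in the contents. Suppose a subset of $R$ with more than $\operatorname{cells}(R)$ members is shattered. Its forms satisfy a nontrivial relation $\sum_xa_xL_x=0$. On this subset, choose contents $T$ that give route $+1$ exactly where $a_x>0$, and contents $T'$ that give the opposite routes. Since $\phi_x$ is nondecreasing, $a_x(L_x(T)-L_x(T'))>0$ whenever $a_x\ne0$. Summing contradicts the relation.

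*Step 2: sensitivity implies expansion.* Fix $\eta\in(0,1)$, to be chosen at the end. For $y\in\{-1,+1\}^K$, define
$$g_{x,v}(y)=\Pr\big(V(x)=v\mid Y(x)=y\big),$$
with the probability taken over the rewards. Let $y^t$ be $y$ with coordinate $t$ reversed. Say that $(x,v)$ is *sensitive* to $t$ if
$$\mathbb E|g_{x,v}(Y)-g_{x,v}(Y^t)|\ge\eta$$
for uniform $Y$. This property does not depend on the rewards drawn.

Fix $v$ and $t$. Let $R$ be a nonempty $t$-distinct set such that $(x,v)$ is sensitive to $t$ for every $x\in R$. Let $\sigma_x(y_{-t})\in\{-1,+1\}$ be the sign of the change in $g_{x,v}$ when $y_t$ goes from $-1$ to $+1$, taking $+1$ if there is no change. Put $e_x=\sigma_x(Y_{-t}(x))\,Y_t(x)$.

Conditional on all reward tables except $f_t$, the $e_x$ are independent uniform signs, because $R$ is $t$-distinct. They are therefore independent and uniform without the conditioning. Also,
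$$\mathbb E\big[\mathbf 1[V(x)=v]\,e_x\big]=\tfrac12\,\mathbb E|g_{x,v}(Y)-g_{x,v}(Y^t)|\ge\eta/2.$$

Put $\rho=w\cdot\operatorname{cells}(R)/|R|$. If $\rho\le1$, average the last inequality over $R$ and apply (∗) with the two facts above. This gives
$$\eta/2\le\sqrt{2\rho\ln(e/\rho)}\le2\rho^{1/4},$$
where we used $\ln(e/\rho)\le2/\sqrt\rho$. So $\rho\ge(\eta/4)^4$, which also holds when $\rho>1$. Hence $\operatorname{cells}(R)\ge\gamma|R|$ with $\gamma=(\eta/4)^4/w$.

*Step 3: most states have few sensitive components.* Let $W_{v,A}$ be the set of states $x$ for which $(x,v)$ is sensitive to exactly the components in $A$. By Step 2, the maps $\chi^v$ are $\gamma$-expanding on $W_{v,A}$ for the regular subsystem $A$.

Put $\alpha=\eta2^{-K-qw}$. Choose $C$ large enough for Theorem 1 with these $q,\alpha,\gamma$ and at most $K$ components. If $W_{v,A}$ has density at least $\alpha$, then $A$ fits in $(Cs_1,\dots,Cs_q)$, so $|A|\le m$. The other sets $W_{v,A}$ have total density at most $\eta$. Outside them, $(x,v)$ is sensitive to at most $m$ components for every $v$.

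*Step 4: the return at such a state.* Fix such an $x$ and omit it from the notation. Different views may be sensitive to different components. We show that this freedom gains almost nothing. The calculation is related to the bound on correlations of decision trees in [10].

For each $v$, choose a set $A_v$ of exactly $m$ components containing the sensitive ones. Define
$$\bar g_v=\mathbb E[g_v(Y)\mid Y_{A_v}],\qquad D_v=\sum_{t\in A_v}Y_t.$$
Resampling the coordinates outside $A_v$ one at a time gives $\mathbb E|g_v-\bar g_v|\le K\eta$. So
$$\sum_v\mathbb E|g_v-\bar g_v|\le\Delta,\qquad\text{where }\Delta=2^{qw}K\eta.$$

Let $P_i$ be the distribution of a sum of $i$ independent uniform signs, and put
$$\nu(a)=\sum_v\mathbb E\big[\bar g_v\mathbf 1[D_v=a]\big].$$
The remainder $D-D_v$ has distribution $P_{K-m}$ and is independent of $Y_{A_v}$. Also, $\sum_vg_v=1$. Therefore
$$(\nu*P_{K-m})(a)=\sum_v\mathbb E\big[\bar g_v\mathbf 1[D=a]\big],\qquad P_K(a)=\sum_v\mathbb E\big[g_v\mathbf 1[D=a]\big].$$
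Since $P_K=P_m*P_{K-m}$, it follows that $\|(\nu-P_m)*P_{K-m}\|_1\le\Delta$.

Convolution with $P_{K-m}$ multiplies generating functions by a nonzero Laurent polynomial. It is thus injective on the finite-dimensional space of functions on $\{-m,\dots,m\}$. Hence $\|\nu-P_m\|_1\le c_K\Delta$, for a constant $c_K$ depending only on $K$.

Using $\mathbb E[\bar g_vD]=\mathbb E[\bar g_vD_v]$ and $\bar g_v\ge0$, we obtain
$$\mathbb E[UD]=\sum_vU(x,v)\,\mathbb E[g_vD]\le\sum_a|a|\,\nu(a)+K\Delta\le2\mu_m+K(c_K+1)\Delta.$$

The exceptional states have density at most $\eta$, and $|UD|\le K$ everywhere. By (2), the average return is at most
$$\mu_m+\tfrac12K(c_K+1)\Delta+\tfrac12K\eta.$$
This is at most $\mu_m+\varepsilon$ once $\eta$ is small enough in terms of $k,q,w,\varepsilon$. ∎

The bound also holds for randomized rules, including random tie-breaking, by conditioning on their randomness.

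For Corollary 2, use $q=2j$ and $c=1/(2C)$. Every capacity $Cs_b$ is then below $n^{r+1}$, so it holds at most $r$ components. At most $2\min(k,jr)$ components fit. For the matching construction, divide $\min(k,jr)$ levels among the $j$ tables, at most $r$ to each, and store their sums separately for the two routes. ∎

### A.5 Proof of Theorem 4

For part 1, condition on the $\tau$ start states and the learner's internal randomness. These are independent of the rewards. Only $O(k)$ state-action pairs are reachable from each start state, even if single-option choice points are inserted around calls as in [1]. So each table has a fixed set of $O(k\tau)$ entries that the learner may change. Their final contents are functions of the rewards.

All other entries keep their reward-independent initial values. Absorb those values into the functions $\phi_x$, and redirect their addresses to one extra cell per table that holds zero. The final greedy policy is now an additive rule with $2j$ look-ups and sizes $O(k\tau)$. For small enough $c$, each capacity in Theorem 3 is below $n^{r+1}$. The conditional average return is therefore at most $\mu_{2\min(k,jr)}+\varepsilon$. Averaging over the conditioning proves part 1.

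For part 2, use the abstractions in the construction for Corollary 2, with all entries initially zero. Choose routes uniformly at random during training. After each episode, write into each visited entry the sum of the observed discounted rewards of its levels. A visited entry is then exact.

A given entry remains unvisited with probability at most $e^{-\tau/(2n^r)}$. A decision reads $2j$ entries, and the two routes differ in value by at most $2k$. The expected loss relative to $\mu_{2\min(k,jr)}$ is thus at most $4jk\,e^{-\tau/(2n^r)}$. This is at most $\varepsilon$ when $\tau\ge2n^r\ln(4jk/\varepsilon)$. ∎

## References

[1] D. Andre and S. Russell. State abstraction for programmable reinforcement learning agents. *AAAI*, 2002. Terminology and numbering here follow the PHAM version of the paper.

[2] B. Bukh, P. van Hintum and P. Keevash. Additive bases: change of domain. arXiv:2409.07442, 2024.

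[3] T. G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, 13, 2000.

[4] P. Erdős and D. J. Newman. Bases for sets of integers. *Journal of Number Theory*, 9, 1977.

[5] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

[6] A. Golovnev, T. Gur and I. Shinkar. Derandomization of cell sampling. arXiv:2108.05970, 2021.

[7] K. G. Larsen, R. Pagh, G. Persiano, T. Pitassi, K. Yeo and O. Zamir. Optimal non-adaptive cell probe dictionaries and hashing. arXiv:2308.16042, 2023.

[8] B. Marthi, S. Russell and D. Andre. A compact, hierarchically optimal Q-function decomposition. *UAI*, 2006.

[9] P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9, 2000.

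[10] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37, 2007.

[11] R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

[12] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[13] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 33, 2004.

[14] Z. Xu. A solution to a strengthened conjecture of Bukh, van Hintum and Keevash on additive bases. arXiv:2605.10771, 2026.
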